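# RANDOM WAYPOINTS: CHALLENGE BASES THAT CERTIFY GLOBAL NEAR-OPTIMALITY OF DEEP LIPSCHITZ NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An executable challenge shows that a checkpoint is suboptimal by building a better model in the same class. We study the converse: how many challenges must a checkpoint pass before no substantially better model can exist? We answer this for networks whose blocks are separately parameterized and Lipschitz in Euclidean norms. A *random-waypoint challenge* draws target representations without reading the labels, then fits the blocks to them one at a time by least squares. Let $W$ be the sum of the Gaussian widths of the blocks' output sets, each weighted by the product of the downstream Lipschitz constants. Given a solver for one-block fits, $\exp(O(1+W^2/\varepsilon^2))\log(2/\delta)$ challenges determine the global optimality gap to within $\varepsilon$, with probability $1-\delta$, for all checkpoints and all 1-Lipschitz objectives at once. Depth, layer size, and sample size enter this count only through $W$. No smoothness or interaction model is needed. The exponent is optimal: for every nontrivial set of additive edits, some deep network requires $\exp(\Omega(W^2/\varepsilon^2))$ objective evaluations at small $\varepsilon$. For bounded $W$, the best of $2^P$ routes can therefore be approximated with a number of passes independent of $P$. We also obtain approximation schemes for training norm-bounded feedforward and residual networks, and we replace the factor $(\sum_i (b_i/s_i)^{2/3})^3$ in the covering bound of Bartlett, Foster, and Telgarsky by $(\sum_i b_i/s_i)^2$.

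## 1 INTRODUCTION

A better model is conclusive evidence that training stopped short. A failed search for one is much weaker evidence, because the search may have looked in the wrong places. Training Under Challenge (Yeganegi et al., 2026) makes this asymmetry precise. A challenge must build a complete model in the same class and evaluate the same objective. Passing a suite of challenges has global meaning only if the suite provably covers the class.

KOLO (Anonymous, 2027) seeks such coverage from $2P+1$ of the $2^P$ ways to retain a checkpoint's representations. It reconstructs the other route values under a declared low-order interaction model. Its global bound contains solver, class, and coverage defects that must be certified separately, and its exact global result concerns deep linear networks.

We take up the question behind that program: *for a deep nonlinear network, can a small family of challenges, each solving only one-block problems, certify global near-optimality?*

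Depth is the obstacle. Covering each block separately requires finer covers as blocks are added, and the number of combinations is exponential in depth. We show that this growth can be avoided. The controlling quantity is the *Gaussian budget*

$$W=\sum_{i=1}^P w_i\prod_{j>i}\lambda_j, \tag{1}$$

where $\lambda_j$ is the Lipschitz constant of block $j$, and $w_i$ bounds the Gaussian width of the outputs that block $i$ can produce from one input. The budget stays bounded when the Lipschitz products are bounded and the permitted changes have bounded total Gaussian width, as with residual branches scaled by $1/P$.

Our challenges replace the checkpoint's representations by random *waypoints*. For any competitor, the random draws can be steered so that each waypoint is conditionally unbiased for the competitor's next step. Errors then add in squares, even through nonsmooth layers. Steering costs only $O(W^2/\varepsilon^2)$ in relative entropy, so an unsteered challenge approaches the competitor with a probability that depends only on $W/\varepsilon$.

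**Contributions.**

- We reduce global certification of separately parameterized Lipschitz networks to one-block least squares, using $\exp(O(1+W^2/\varepsilon^2))$ challenges at constant confidence (Theorems 5 and 8).
- We prove that the exponent is optimal for every nontrivial edit set, in the worst case over the surrounding layers and the objective (Theorem 7).
- We derive a chain rule for metric entropy, and approximation schemes for route selection and norm-bounded training whose exponents depend on depth only through the norm budget (Corollaries 6 and 9–11).

**Note:** Section A lists the terms used. Proofs are in Sections C–F.

## 2 From a checkpoint to block fits

For $i=0,\dots,P$, let $\mathcal Z_i$ be a nonempty closed convex subset of a finite-dimensional Euclidean space. A point of $\mathcal Z_i$ represents the entire certification sample at boundary $i$, and $\mathcal Z_0=\{Z_0\}$ holds the inputs. Block $i$ is a continuous map

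$$F_i:\Theta_i\times\mathcal Z_{i-1}\to\mathcal Z_i,$$

where $\Theta_i$ is nonempty and compact and each $F_i(\vartheta,\cdot)$ is $\lambda_i$-Lipschitz, with $\lambda_i>0$. The comparison class is $\Theta_{\rm cert}=\prod_i\Theta_i$. For $\theta\in\Theta_{\rm cert}$, put

$$Z_i(\theta)=F_i(\theta_i,Z_{i-1}(\theta)),\qquad J(\theta)=\mathcal L(Z_P(\theta)),$$

where $\mathcal L$ is 1-Lipschitz and need not be convex. Write $J^\star$ for the minimum of $J$ and $J_t$ for the value of a checkpoint in the class.

**Definition 1** (Block fit)**.** Let $U_i(a)=\{F_i(\vartheta,a):\vartheta\in\Theta_i\}$. A *block fit* with input $a$ and target $x$ returns a parameter minimizing $\|F_i(\vartheta,a)-x\|$.

A fit of *resolution* $\zeta_i$ minimizes over a compact subset of $\Theta_i$ that may depend on $a$ but not on $x$. The outputs $\widetilde U_i(a)$ of that subset must come within $\zeta_i$ of every point of $U_i(a)$. Exact fits have $\zeta_i=0$.

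**Definition 2** (Gaussian budget)**.** The Gaussian width of a compact set is $w(U)=\mathbb E\max_{v\in U}\langle\gamma,v\rangle$, with $\gamma$ standard Gaussian. Given known bounds $w_i\ge\sup_{a\in\mathcal Z_{i-1}}w(U_i(a))$, define

$$\Lambda_i=\prod_{j>i}\lambda_j,\qquad W=\sum_i\Lambda_iw_i,\qquad \zeta=\sum_i\Lambda_i\zeta_i. \tag{2}$$

We assume $0<W<\infty$. Each hypothesis concerns a single block. When every $\Theta_i$ has two elements, the class is a lattice of $2^P$ compiled routes. When every $\Theta_i$ is a norm ball, minimizing $J$ is a full training problem.

## 3 When a few challenges cover the class

### 3.1 Route values alone do not suffice

A bounded budget does not help a procedure that sees only objective values.

**Proposition 3** (Hidden orientation)**.** *There is a family of scalar networks with two options per block and $W\le1$ with the following property. For every randomized procedure that observes $M$ route values, some network in the family has $J^\star=-1/2$, yet all the observed values are $0$ with probability at least $1-Me^{-P/8}$.*

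Our construction therefore reads the intermediate representations.

### 3.2 A proposal that can be steered to any block output

Let $U$ be compact with $w(U)\le\bar w$, and let $\pi(x)$ be a nearest point of $U$ to $x$. Fix a precision $\kappa>0$ and put

$$s_j=2^j/\bar w\quad(j\ge0),\qquad q_0=1,\qquad q_j=\min\{1,\kappa/s_j\}\quad(j\ge1).$$

The routine $\mathrm{Propose}(U,\bar w,\kappa)$ has three steps.

1. Draw an integer $N\ge0$ with $\Pr(N\ge j)=q_j$, and set $v_0=\pi(0)$.
2. For $j=1,\dots,N$, draw $\xi_j\sim\mathcal N(v_{j-1},s_j^{-2}I)$ and set $v_j=\pi(\xi_j)$.
3. Return $X=v_0+\sum_{j=1}^N(v_j-v_{j-1})/q_j$.

If $\bar w=0$, it returns the only point of $U$. The output can lie far outside $U$, since rare increments are amplified.

Let $Q$ be the law of the transcript $(N,\xi_1,\dots,\xi_N)$. For $u\in U$, let $Q_u$ be its law when every $\xi_j$ is centered at $u$ instead of $v_{j-1}$. The steered law $Q_u$ is used only in the analysis.

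**Theorem 4** (Unbiased steering)**.** *For every compact $U$, convex or not, and every $u\in U$,*

$$\mathbb E_{Q_u}X=u,\qquad \mathbb E_{Q_u}\|X-u\|^2\le\frac{22\bar w}{\kappa},\qquad \mathrm{KL}(Q_u\|Q)\le11\kappa\bar w. \tag{3}$$

*Moreover, $\mathbb EN\le\kappa\bar w$.*

Both the variance and the information cost are linear in $\bar w$. A block of Gaussian width $1/P$ thus costs $O(\kappa/P)$ nats, whereas naming even one of two options costs a full bit.

### 3.3 Random waypoints reach every model

A *random-waypoint challenge* at precision $\kappa$ starts from $a_0=y_0=Z_0$. For $i=1,\dots,P$, it performs two operations.

1. **Draw a waypoint.** Let $X_i=\mathrm{Propose}(\widetilde U_i(a_{i-1}),w_i,\kappa\Lambda_i)$, and let $a_i$ be the projection of $X_i$ onto $\mathcal Z_i$.
2. **Fit the block.** Let $\widehat\theta_i$ be the block fit with input $y_{i-1}$ and target $a_i$. Set $y_i=F_i(\widehat\theta_i,y_{i-1})$.

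The waypoints need not be the representations of any model. The returned $\widehat\theta$ always belongs to $\Theta_{\rm cert}$, and $y_i=Z_i(\widehat\theta)$.

**Theorem 5** (Hitting every model)**.** *Let $\varepsilon>0$ and $\kappa=176W/\varepsilon^2$. For every $\theta\in\Theta_{\rm cert}$,*

$$\Pr\Big(\|Z_P(\widehat\theta)-Z_P(\theta)\|\le\varepsilon+5\zeta\Big)\ge\frac14\exp\Big(-3872\,\frac{W^2}{\varepsilon^2}\Big). \tag{4}$$

*One challenge uses $P$ projections and at most $2P+176W^2/\varepsilon^2$ block fits in expectation.*

## 4 What the Gaussian budget reveals about depth

### 4.1 Block complexities add linearly

Let $\mathcal N(\varepsilon)$ be the least number of models whose outputs come within $\varepsilon$ of every output $Z_P(\theta)$.

**Corollary 6** (Entropy chain rule)**.** *For every $\varepsilon>0$,*

$$\log\mathcal N(\varepsilon)\le\frac{16000}{\varepsilon^2}\Big(\sum_i\Lambda_iw_i\Big)^2. \tag{5}$$

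The usual argument covers block $i$ at radius $\varepsilon_i$, subject to $\sum_i\Lambda_i\varepsilon_i\le\varepsilon$. Optimizing the radii gives a bound of order $\varepsilon^{-2}(\sum_i(\Lambda_iw_i)^{2/3})^3$. With equal contributions this is $PW^2/\varepsilon^2$. Equation (5) removes the factor $P$.

### 4.2 The exponent is optimal for every edit set

**Theorem 7** (Matching lower bound)**.** *Let $U\subset\mathbb R^D$ be compact with $w(U)>0$, and let $P\ge202D$. There are orthogonal matrices $T_i$ for which the network*

$$Z_0=0,\qquad Z_i=T_iZ_{i-1}+u_i/P,\qquad u_i\in U,$$

*has budget $W=w(U)$ and the following property at $\varepsilon=W/(5\sqrt D)$. Suppose a randomized procedure knows the network and evaluates an unknown objective at most $M$ times, including at the model it returns. For some 1-Lipschitz objective, that model is $\varepsilon$-optimal with probability at most*

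$$2M\exp\Big(-\frac{W^2}{200\,\varepsilon^2}\Big).$$

A fixed $U$ can be embedded in any larger dimension, so the theorem applies at arbitrarily small $\varepsilon$. Taking $U$ to have two points gives a route lattice.

## 5 From passage to global near-optimality

Run $M$ independent challenges $\widehat\theta^{(1)},\dots,\widehat\theta^{(M)}$. Their *demonstrated gain* is

$$G=\Big[J_t-\min_kJ(\widehat\theta^{(k)})\Big]_+.$$

**Theorem 8** (Global challenge basis)**.** *There is a universal constant $C$ with the following property. In the setting of Section 2, let $\varepsilon>0$, $\delta\in(0,1)$, and $\zeta\le\varepsilon/30$. Draw*

$$M\ge\exp\big(C(1+W^2/\varepsilon^2)\big)\log(2/\delta)$$

*challenges at precision $176W/(\varepsilon/6)^2$. With probability at least $1-\delta$, every model's output is within $\varepsilon$ of some challenge's output. On this event, for all checkpoints and all 1-Lipschitz objectives simultaneously,*

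$$G\le J_t-J^\star\le G+\varepsilon. \tag{6}$$

No further defect has to be bounded. Every representation-retaining route has ideal value at least $J^\star$. Passing this basis at tolerance $\tau$ therefore implies exact passage of all $2^P$ routes, including route zero, at tolerance $\tau+\varepsilon$. The same basis can be reused when the labels or the checkpoint change.

### 5.1 Three nonlinear settings with explicit fits

**Corollary 9** (Finite menus)**.** *Suppose each block has at most $K\ge2$ options. Suppose also that at every input in $\mathcal Z_{i-1}$, their outputs lie within $\rho_i$ of the checkpoint block's output. Put $\rho=\sum_i\Lambda_i\rho_i$. Then $K^{O(1+\rho^2/\varepsilon^2)}\log(2/\delta)$ challenges contain an $\varepsilon$-optimal combination with probability at least $1-\delta$. Each challenge evaluates each option on two inputs.*

The options may skip a block, quantize it, or take it from another checkpoint. The corollary includes KOLO's additive compiler, without its strict contraction or derivative bounds.

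For the next two results, the data are $x_1,\dots,x_n$ with $\|x_k\|_2\le1$. The activation $\sigma$ acts entrywise, is 1-Lipschitz, and has $\sigma(0)=0$. The objective is an average of per-example losses, each 1-Lipschitz in the network output. Batched representations carry the norm $\|Z\|_n=\|Z\|_F/\sqrt n$.

**Corollary 10** (Spectrally bounded networks)**.** *Consider networks $x\mapsto A_P\sigma(A_{P-1}\cdots\sigma(A_1x))$ whose matrices have at most $m$ rows and satisfy*

$$\|A_i\|_{\rm op}\le s_i,\qquad \|A_i-A_i^0\|_{2,1}\le b_i.$$

*Here $A^0$ is a feasible reference model, and $\|\cdot\|_{2,1}$ sums the Euclidean norms of the rows. Put*

$$R=\Big(\prod_is_i\Big)\sum_i\frac{b_i}{s_i}.$$

*Then $\log\mathcal N(\varepsilon)=O(R^2\log(2m)/\varepsilon^2)$. An $\varepsilon$-optimal network in this class can be found with probability at least $1-\delta$ by solving an expected*

$$P\,(2m)^{O(1+R^2/\varepsilon^2)}\log(2/\delta)$$

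*convex one-layer least-squares problems.*

For this class, Bartlett et al. (2017, Theorem 3.3) have $(\sum_i(b_i/s_i)^{2/3})^3$ where we have $(\sum_ib_i/s_i)^2$. If $\prod_is_i$ is bounded and $b_i/s_i=O(1/P)$, their bound on the cover's size is exponential in depth and ours is independent of depth. The power $\varepsilon^{-2}$ in the running-time exponent is necessary even for one ReLU, under the densest-subgraph hypothesis of Goel et al. (2021).

**Corollary 11** (Residual networks)**.** *Consider networks on $\mathbb R^d$ with $z_0=x$ and*

$$z_l=z_{l-1}+\sum_{j=1}^{m_l}u_{lj}\,\sigma(\langle v_{lj},z_{l-1}\rangle),\qquad \|v_{lj}\|_2\le1,\quad\|u_{lj}\|_1\le\rho_{lj},$$

*where the prescribed budgets $\rho_{lj}>0$ sum to $B$. For any depth and any sizes $m_l$, an $\varepsilon$-optimal network in this class can be found with probability at least $1-\delta$ in expected time*

$$(2d)^{O(1+B^2e^{4B}/\varepsilon^2)}\;\mathrm{poly}\Big(n,d,\sum_lm_l\Big)\log(2/\delta)$$

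*in the real-arithmetic model of Section B.*

## 6 Related Work

Zhang et al. (2015) give the closest algorithm, fitting neurons to random targets by least squares. For their $\ell_1$-bounded networks of depth $L$, the running-time exponent grows as $\varepsilon^{-2L}$. Goel et al. (2021) train $k$ ReLUs at depth two with exponent $O(k^5/\varepsilon^2)$. Chen et al. (2020) learn deep networks on Gaussian inputs in time exponential in the network size. Su et al. (2026) and Yan et al. (2026) study layer subsets through their interaction terms.

Our entropy bound sharpens that of Bartlett et al. (2017). Maurer (2016) proves a Gaussian chain rule whose constant compounds when it is iterated. Depth-independent statistical bounds are known for particular norm classes (Golowich et al., 2018; E et al., 2019) and for weights that vary slowly with depth (Marion, 2023). For additive edits that do not depend on the input, Equation (5) also follows from the Sudakov–Fernique and Sudakov inequalities. That argument does not construct the cover or handle general blocks.

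The proof combines several existing ideas. Unbiased sparsification goes back to Maurey (Pisier, 1981), and Daniely and Granot (2019) measure networks by the cost of describing unbiased estimators. Following an auxiliary trajectory is the control-with-a-guide method of Krasovskii and Subbotin (1988); Averboukh (2016) uses stochastic guides. The randomized telescoping sum is the estimator of McLeish (2011) and Rhee and Glynn (2015). Versions of the integral identity in Lemma 12 appear in Pathak and Zhivotovskiy (2026) and Zadik (2026). Our contribution is the steering bound (3), its use through arbitrary Lipschitz blocks to produce feasible models, and the matching lower bound.

**Conclusion.** For separately parameterized Lipschitz networks, the worst-case number of challenges needed to certify accuracy $\varepsilon$ is exponential in $W^2/\varepsilon^2$, with no further dependence on depth. One-block fits suffice to build them. This is a complexity result and we report no experiments. The constants are large, $W$ can be very large for practical networks, and weight sharing across blocks is not covered.

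## References

Anonymous. KOLO: Executable challenge bases for neural training. Under review at ICLR, 2027.

Y. Averboukh. Approximate solutions of continuous-time stochastic games. *SIAM Journal on Control and Optimization*, 2016.

P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chen, A. Klivans, and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512, 2020.

A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

W. E, C. Ma, and Q. Wang. A priori estimates of the population risk for residual networks. Preprint, 2019.

S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.

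N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

N. Krasovskii and A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*, 2023.

A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoretical Computer Science*, 2016.

S. Mayer, T. Ullrich, and J. Vybíral. Entropy and sampling numbers of classes of ridge functions. *Constructive Approximation*, 2015.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.

R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. Preprint, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

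C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

J. Su, D. Xiang, Y. Zhang, and W. Zhang. Repair changes which layers to remove: Exact optima for depth pruning of language models. arXiv:2610.30552, 2026.

L. Yan, S. Chen, K. Chen, B. Li, J. Zhang, and M. Miao. Do ResNets route? Sparse interaction experts in residual networks. arXiv:2610.02907, 2026.

F. Yeganegi, A. Eamaz, and M. Soltanalian. Training under challenge: Executable certificates and challenge-closed optimality for neural networks. arXiv:2608.12655, 2026.

I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.

Y. Zhang, J. Lee, M. Wainwright, and M. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.

## A TERMS AND NOTATION

| Term | Meaning |
|---|---|
| Block fit | Least squares over one block, with its input and target fixed. |
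| Gaussian budget $W$ | The sum of one-block Gaussian widths, weighted by downstream Lipschitz products. |
| Resolution $\zeta$ | The similarly weighted error from fitting over subsets of the blocks. |
| Waypoint $a_i$ | A random target at boundary $i$. |
| Executed representation $y_i$ | The representation of the model built by the challenge. |
| Steered law | The law obtained by centering the Gaussian draws at a competitor's block outputs. |
| Passage at tolerance $\tau$ | No challenge improves the checkpoint by more than $\tau$. |

## B STANDING ASSUMPTIONS

**Domains and measurability.** The Lipschitz and Gaussian-width bounds must hold throughout the convex domains, because waypoints can leave the set of attainable representations. The subsets in Definition 1 are chosen measurably, and ties are broken by fixed Borel rules.

**Computation.** Running times count real arithmetic operations. Random sampling and evaluations of $\sigma$ and the losses have unit cost. Symmetric eigendecomposition has polynomial cost.

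**Blockwise penalties.** A continuous penalty $\sum_i\Omega_i(\theta_i)$ can be carried in an extra coordinate, with $c_0=0$ and $c_i=\lambda_ic_{i-1}+\Omega_i(\theta_i)/\Lambda_i$. Then $c_P$ equals the penalty, and the constants $\lambda_i$ are unchanged. The budget grows by at most $\sum_i(\max\Omega_i-\min\Omega_i)$, and the objective becomes $\sqrt2$-Lipschitz. Block fits must then include this coordinate.

**Diameter.** For $u,v\in U$, we have $w(U)\ge w(\{u,v\})=\|u-v\|/\sqrt{2\pi}$. Hence

$$\operatorname{diam}U\le\sqrt{2\pi}\,w(U). \tag{7}$$

## C UNBIASED STEERING

**Lemma 12** (Integrated fitting error)**.** *For $u\in U$, the function $e(s)=\mathbb E\|\pi(u+\gamma/s)-u\|^2$ is nonincreasing, and $\int_0^\infty e(s)\,ds=2w(U)$.*

*Proof.* Fix $\gamma$ and define

$$h(s)=\max_{v\in U}\Big\{\langle\gamma,v-u\rangle-\frac s2\|v-u\|^2\Big\}.$$

This function is convex and Lipschitz on $[0,\infty)$. For $s>0$, completing the square shows that $v_s=\pi(u+\gamma/s)$ attains the maximum. Thus $-\frac12\|v_s-u\|^2$ is a subgradient of $h$ at $s$, so $\|v_s-u\|^2$ is nonincreasing. Since $0\le h(s)\le\|\gamma\|^2/(2s)$, we have $h(s)\to0$, and therefore

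$$\frac12\int_0^\infty\|v_s-u\|^2\,ds=h(0)=\max_{v\in U}\langle\gamma,v-u\rangle.$$

Take expectations and apply Tonelli's theorem. □

*Proof of Theorem 4.* The case $\bar w=0$ is immediate. Otherwise, realize $Q_u$ using an infinite sequence of independent $\xi_j\sim\mathcal N(u,s_j^{-2}I)$, independent of $N$. Put $e_j=\mathbb E\|v_j-u\|^2$.

Equation (7) gives $s_0e_0\le2\pi\bar w$. For $j\ge1$, we have $e_j=e(s_j)$ and $s_j=2(s_j-s_{j-1})$. Lemma 12 yields

$$\sum_{j\ge0}s_je_j\le2\pi\bar w+2\int_0^\infty e(s)\,ds\le11\bar w. \tag{8}$$

**Mean and variance.** Set $c_j=\mathbf 1\{N\ge j\}/q_j$ and $d_j=c_j-c_{j+1}$. Since $N$ is finite almost surely, summation by parts gives

$$X-u=\sum_{j\ge0}d_j(v_j-u).$$

We have $\mathbb Ec_j=1$ and $\mathbb Ec_jc_k=1/q_j$ for $j\le k$. The $d_j$ therefore have mean zero and are pairwise orthogonal, with

$$\mathbb Ed_j^2=\frac1{q_{j+1}}-\frac1{q_j}\le\frac1{q_{j+1}}-1\le\frac{2s_j}{\kappa}.$$

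They are also independent of the sequence $(v_j)$. The terms of the series for $X-u$ are thus centered and orthogonal in $L^2$. By (8), the series converges in $L^2$. It follows that $\mathbb EX=u$ and

$$\mathbb E\|X-u\|^2=\sum_je_j\,\mathbb Ed_j^2\le22\bar w/\kappa.$$

**Information.** The law of $N$ is the same under $Q_u$ and $Q$. Given the earlier draws, the two laws of $\xi_j$ have relative entropy $s_j^2\|u-v_{j-1}\|^2/2$. The chain rule, together with $q_js_j\le\kappa$ and $s_j=2s_{j-1}$, gives

$$\mathrm{KL}(Q_u\|Q)=\frac12\sum_{j\ge1}q_js_j^2e_{j-1}\le\kappa\sum_{j\ge0}s_je_j\le11\kappa\bar w.$$

Finally, $\mathbb EN=\sum_{j\ge1}q_j\le\kappa\bar w\sum_{j\ge1}2^{-j}=\kappa\bar w$. □

## D HITTING, COVERING, AND CERTIFICATION

*Proof of Theorem 5.* Fix $\theta$ and write $z_i=Z_i(\theta)$. At stage $i$, let

- $u_i$ be a point of $\widetilde U_i(a_{i-1})$ nearest to $F_i(\theta_i,a_{i-1})$;
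- $u_i'$ be a point of $\widetilde U_i(y_{i-1})$ nearest to $F_i(\theta_i,y_{i-1})$.

Both points are determined by the earlier stages. The Lipschitz and resolution bounds give

$$\|u_i-z_i\|\le\lambda_i\|a_{i-1}-z_{i-1}\|+\zeta_i,\qquad \|u_i-u_i'\|\le\lambda_i\|a_{i-1}-y_{i-1}\|+2\zeta_i. \tag{9}$$

Let $\mathbb P$ be the joint law of the $P$ transcripts in an actual challenge. Let $\mathbb Q$ be their joint law when stage $i$ uses $Q_{u_i}$. By Theorem 4 and the chain rule,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_i11\kappa\Lambda_iw_i=11\kappa W. \tag{10}$$

**One step under $\mathbb Q$.** Put $V_i=22w_i/(\kappa\Lambda_i)$. Let $b\in\mathcal Z_i$ be determined by the earlier stages. Projection onto $\mathcal Z_i$ does not increase the distance to $b$, and $X_i$ has conditional mean $u_i$. Hence

$$\mathbb E_{\mathbb Q}\big[\|a_i-b\|^2\mid\text{past}\big]\le\mathbb E_{\mathbb Q}\big[\|X_i-b\|^2\mid\text{past}\big]\le\|u_i-b\|^2+V_i. \tag{11}$$

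Define $\alpha_i^2=\mathbb E_{\mathbb Q}\|a_i-z_i\|^2$ and $\beta_i^2=\mathbb E_{\mathbb Q}\|a_i-y_i\|^2$. Taking $b=z_i$ in (11), and using (9) and Minkowski's inequality, gives

$$\alpha_i^2\le(\lambda_i\alpha_{i-1}+\zeta_i)^2+V_i.$$

The block fit could have chosen $u_i'$, so $\|a_i-y_i\|\le\|a_i-u_i'\|$. Taking $b=u_i'$ gives

$$\beta_i^2\le(\lambda_i\beta_{i-1}+2\zeta_i)^2+V_i.$$

**Accumulation.** Multiply both recurrences by $\Lambda_i^2$ and use $\Lambda_i\lambda_i=\Lambda_{i-1}$. For $x,v,v'\ge0$, we have $(x+\sqrt v)^2+v'\le(x+\sqrt{v+v'})^2$. Induction from $\alpha_0=\beta_0=0$ therefore yields

$$\alpha_P\le\zeta+\sqrt V,\qquad\beta_P\le2\zeta+\sqrt V,\qquad V=\sum_i\Lambda_i^2V_i=\frac{22W}{\kappa}=\frac{\varepsilon^2}8.$$

Thus $(\mathbb E_{\mathbb Q}\|y_P-z_P\|^2)^{1/2}\le3\zeta+\varepsilon/\sqrt2$. Since $3\sqrt2<5$, Markov's inequality gives $\mathbb Q(H)\ge1/2$ for the event $H=\{\|y_P-z_P\|\le\varepsilon+5\zeta\}$.

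**Removing the steering.** Data processing applied to the indicator of $H$ gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(H)\log\frac1{\mathbb P(H)}-\log2.$$

With (10), this implies $\mathbb P(H)\ge\frac14e^{-22\kappa W}$, which is (4).

Stage $i$ uses $N_i+2$ fits, and $\mathbb EN_i\le\kappa\Lambda_iw_i$. Summing gives the stated cost. □

**Inexact solvers.** Suppose the $j$th fit in Propose returns a feasible point within $2^{-j}\bar w$ of the exact answer. Then $e_j\le2e(s_j)+2\cdot4^{-j}\bar w^2$ for $j\ge1$, so (8) holds with 17 in place of 11. An excess squared error of $V_i$ in the last fit of stage $i$ adds another $V_i$ to the recurrence for $\beta_i$. These tolerances change only the constants.

*Proof of Corollary 6.* Apply Theorem 5 with exact fits at accuracy $\varepsilon/2$. Outputs more than $\varepsilon$ apart have disjoint hitting events. A maximal set of such outputs is an $\varepsilon$-cover, so

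$$\log\mathcal N(\varepsilon)\le\log4+15488\,W^2/\varepsilon^2.$$

By (7), any two models satisfy

$$\|Z_i(\theta)-Z_i(\theta')\|\le\lambda_i\|Z_{i-1}(\theta)-Z_{i-1}(\theta')\|+\sqrt{2\pi}\,w_i.$$

The output set therefore has diameter at most $\sqrt{2\pi}W$. If $\varepsilon\ge\sqrt{2\pi}W$, then $\mathcal N(\varepsilon)=1$. Otherwise $\log4\le9W^2/\varepsilon^2$. □

*Proof of Theorem 8.* By Theorem 5 at accuracy $\varepsilon/6$, a challenge lands within $\varepsilon/3$ of any given output with probability at least

$$p=\tfrac14\exp(-36\cdot3872\,W^2/\varepsilon^2).$$

Choose a maximal set of outputs with pairwise distances greater than $2\varepsilon/3$. Their hitting events are disjoint, so the set has at most $1/p$ elements. The probability that some element is missed by all $M$ challenges is at most $p^{-1}e^{-pM}$. This is at most $\delta$ once $M\ge p^{-1}\log(1/(p\delta))$, which holds for a sufficiently large universal $C$.

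If no element is missed, maximality places every output within $\varepsilon$ of a challenge. For every 1-Lipschitz objective, it follows that

$$J^\star\le\min_kJ(\widehat\theta^{(k)})\le J^\star+\varepsilon.$$

Together with $J_t\ge J^\star$, this proves (6). □

## E LOWER BOUNDS

*Proof of Proposition 3.* We use a standard hidden ridge function (compare Mayer et al., 2015). For $c\in\{\pm1\}^P$, let

$$Z_0=0,\qquad Z_i=Z_{i-1}+c_i\theta_i/P,\qquad\theta_i\in\{\pm1\},\qquad\mathcal L(z)=-[z-\tfrac12]_+.$$

Then $W=\sqrt{2/\pi}$ and $J^\star=-1/2$. For uniform $c$, Hoeffding's inequality shows that a fixed route has nonzero value with probability at most $e^{-P/8}$. Apply a union bound to the $M$ routes queried when every answer is zero. Averaging then gives a suitable $c$. □

*Proof of Theorem 7.* Translating $U$ translates all outputs equally, so assume $0\in U$. Let $O_1,\dots,O_P$ be independent Haar orthogonal matrices. Put $O_0=I$ and $T_i=O_i^\top O_{i-1}$. Then $\lambda_i=1$, $w_i=w(U)/P$, and

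$$O_PZ_P=\frac1P\sum_iO_iu_i.$$

**Outputs near a sphere.** Let $u(x)$ maximize $\langle x,\cdot\rangle$ over $U$. For a unit vector $\omega$, set $Y_i=O_i\,u(O_i^\top\omega)$. The law of $Y_i$ is invariant under orthogonal maps that fix $\omega$. Consequently $\mathbb EY_i=r\omega$, where

$$r=\mathbb E\max_{u\in U}\langle O_i^\top\omega,u\rangle=\frac{W}{\mathbb E\|\gamma\|}\ge\frac W{\sqrt D}.$$

By (7), $\|Y_i\|^2\le2\pi W^2$. Chebyshev's inequality gives

$$\Pr\Big(\Big\|\frac1P\sum_iY_i-r\omega\Big\|>\frac r4\Big)\le\frac{32\pi D}P\le\frac12.$$

**Many separated outputs.** A Hamming ball of radius $D/4$ contains at most an $e^{-D/8}$ fraction of the cube. Greedy packing thus gives at least $e^{D/8}$ vectors in $\{\pm D^{-1/2}\}^D$ with pairwise distances at least 1. For some realization of the matrices, at least half of these vectors $\omega$ have error at most $r/4$ above. Fix this realization. The network then has a set $\mathcal C$ of at least $\frac12e^{D/8}$ outputs with pairwise distances at least $r/2$.

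**Hidden objective.** For $c\in\mathcal C$, let $\mathcal L_c(z)=\min\{\|z-c\|,r/4\}$. Each is 1-Lipschitz with minimum zero, and they differ from $r/4$ on disjoint open balls.

Run the procedure with every answer equal to $r/4$. Its queries enter at most $M$ of these balls. For uniform $c$, the actual run is identical except with probability at most $M/|\mathcal C|\le2Me^{-D/8}$. On an identical run it returns value $r/4>\varepsilon$. Since $D/8=W^2/(200\varepsilon^2)$, averaging over $c$ proves the claim. □

## F EXPLICIT NETWORK CLASSES

We use two standard facts (Boucheron et al., 2013).

- **Gaussian maxima.** If $K$ random variables are $L$-Lipschitz functions of a standard Gaussian and have means at most $\mu$, their expected maximum is at most $\mu+L\sqrt{2\log K}$.
- **Sudakov–Fernique.** A 1-Lipschitz map between Euclidean spaces does not increase Gaussian width.

An average of 1-Lipschitz losses is 1-Lipschitz in $\|\cdot\|_n$ by Cauchy–Schwarz.

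*Proof of Corollary 9.* Center the options at the checkpoint block's output. The first fact gives $w_i=\rho_i\sqrt{2\log K}$. All fits at stage $i$ are nearest-point searches in the two lists $U_i(a_{i-1})$ and $U_i(y_{i-1})$. Apply Theorem 8. □

*Proof of Corollary 10.* Take $F_i(A,Z)=A\sigma(Z)$, omitting $\sigma$ for $i=1$. For $i\ge1$, let $\mathcal Z_i$ be the ball of radius $\prod_{j\le i}s_j$ about the origin. Then $\lambda_i=s_i$, and each fit is least squares over a compact convex set.

Let $H$ be the matrix multiplied by $A$, so that $\|H\|_n\le\prod_{j<i}s_j$. For independent standard Gaussians $\gamma_r\in\mathbb R^n$, the Gaussian width of the output set is at most

$$\frac{b_i}{\sqrt n}\,\mathbb E\max_{r\le m}\|H\gamma_r\|\le b_i\|H\|_n\big(1+\sqrt{2\log m}\big).$$

Here each $\|H\gamma_r\|/\sqrt n$ has mean and Lipschitz constant at most $\|H\|_n$. We may therefore take $W=R(1+\sqrt{2\log m})$. Apply Corollary 6, Theorem 8, and the cost bound of Theorem 5. □

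*Proof of Corollary 11.* We treat each neuron as a block.

**Blocks and norms.** Fix a residual layer, omit its index, and put $c_j=\sum_{k>j}\rho_k$. First apply the parameter-free copy $Z\mapsto(A,S)=(Z,Z)$. Neuron $j$ then acts by

$$(A,S)\mapsto\big(A,\;S+u_j\sigma(v_j^\top A)\big).$$

Give the state after $j$ neurons the squared norm $\|S\|_n^2+c_j\|A\|_n^2$, and discard $A$ after the last neuron. The copy has squared Lipschitz constant $1+c_0$. Neuron $j$ has squared Lipschitz constant at most $1+\rho_j$, because

$$(\|\Delta S\|_n+\rho_j\|\Delta A\|_n)^2\le(1+\rho_j)\big(\|\Delta S\|_n^2+\rho_j\|\Delta A\|_n^2\big).$$

Multiplying these constants over all layers gives $\Lambda_i\le e^B$ for every block.

If the layer's input domain has radius $r$, use the domain $\|A\|_n\le r$, $\|S\|_n\le r(1+c_0-c_j)$ after $j$ neurons. These domains are convex and are respected by the blocks. Starting from $r=1$, all radii are at most $e^B$.

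**Budget.** Maximizing over the $\ell_1$ ball shows that the Gaussian width of neuron $j$ is $\rho_j$ times the expected maximum of the $2d$ variables

$$\max_{\|v\|\le1}\frac{\langle\pm\gamma_r,\sigma(A^\top v)\rangle}{\sqrt n},\qquad r\le d.$$

Each is $\|A\|_n$-Lipschitz and, by Sudakov–Fernique, has mean at most $\|A\|_n$. Hence $W\le Be^{2B}(1+\sqrt{2\log(2d)})$.

**Finite fits.** Put $\eta=\min\{1,\varepsilon/(60Be^{2B})\}$ and $k=\lceil\eta^{-2}\rceil$.

For $u$, list all averages of $k$ vectors from $\{0,\pm\rho_je_1,\dots,\pm\rho_je_d\}$. Every feasible $u$ is the mean of a distribution on these vectors. The average of $k$ independent samples has mean squared error at most $\rho_j^2/k$, so some listed vector is within $\eta\rho_j$ of $u$.

For $v$, list the points of the unit ball whose coordinates in an orthonormal eigenbasis of $AA^\top$ are multiples of $\eta$. Rounding toward zero gives a listed $\widetilde v$ with $\|A^\top(v-\widetilde v)\|\le\eta\|A\|_F$. The integer coordinate vector $\nu$ of any listed point satisfies $\|\nu\|_1\le\|\nu\|_2^2\le k$.

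Both lists consist of feasible vectors and have at most $(2d+1)^k$ entries. Searching their product is a fit of resolution $2\eta\rho_je^B$. Thus $\zeta\le2\eta Be^{2B}\le\varepsilon/30$. Theorem 8 applies, and multiplying the expected number of fits by the cost of this search gives the stated time. □
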